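# ON THE EXPONENTIAL RATE OF CONVERGENCE IN THE GLIVENKO–CANTELLI THEOREM: THE EXACT MIXING CONDITION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $(X_n)$ be identically distributed random vectors of $\mathbb R^p$ with distribution function $F$. We write

$$F_n(x)=n^{-1}\sum_{i=1}^n 1_{[X_i\le x]},\qquad D_n=\sup_{x\in\mathbb R^p}|F_n(x)-F(x)|,\qquad \mu_n=n^{-1}\sum_{i=1}^n\delta_{X_i},$$

the order being coordinatewise. For independent observations, $P(D_n\ge\varepsilon)$ decreases exponentially in $n$, and $\mu_n$ satisfies Sanov's large deviation principle.

The exponential decrease persists for stationary $\varphi$-mixing sequences, whatever the mixing rate (Collomb [4], Schonmann [10]). Rahmania [9] replaced $\varphi$-mixing by $\alpha$-mixing and by absolute regularity, using inequalities found in Bosq and Lecoutre [1] and Yoshihara [12]. The central estimate of [9] is

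$$P(|F_n(x)-F(x)|>\varepsilon)\le c_1\exp(-c_2n\varepsilon^2/k_n),\tag{1.1}$$

where $n\,\alpha(k_n)^{2k_n/3n}/k_n$ has to be bounded. For $\alpha(n)=e^{-n}$, this forces $k_n$ to be at least of order $\sqrt n$. Under geometric mixing, Merlevède, Peligrad and Rio [8] reduced the loss to $\log n\log\log n$. For stationary geometrically ergodic Markov chains there is no loss (Dedecker and Gouëzel [5]).

Concerning Sanov's theorem, Bryc and Dembo [3] gave a general sufficient condition for stationary sequences. It is fulfilled when $\alpha(n)\le\exp(-n(\log n)^{1+\delta})$. They also gave counterexamples which mix geometrically. To our knowledge it has remained open what happens between these two rates, and whether any loss in (1.1) is really needed under geometric mixing.

We answer both questions. A nonincreasing bound $a(n)\in(0,1)$ on the mixing coefficients guarantees exponential convergence of $F_n$ if and only if

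$$\sum_{n\ge1}\frac1{\log(1/a(n))}<\infty .\tag{1.2}$$

The same condition is necessary and sufficient for the bound to guarantee the large deviation principle for stationary sequences. It is the same for $\alpha$-mixing and for absolute regularity. In particular, both conclusions can fail for a stationary sequence of zeros and ones with $\beta(n)\le e^{-n\log(n+1)}$. For regular rates which are at least geometric, the best $k_n$ in (1.1) has the order of the $n$-th partial sum of (1.2). For geometric mixing it is $\log n$.

The sufficiency of (1.2) for the large deviation principle is a short deduction from [3]. The main contribution is the necessity, together with the matching lower bound.

**2. Results.** Let $\mathcal M_a^b=\sigma(X_i,\ a\le i\le b)$, and

$$\alpha(n)=\sup_k\ \sup_{A\in\mathcal M_{-\infty}^k,\ B\in\mathcal M_{k+n}^\infty}|P(A\cap B)-P(A)P(B)| .$$

Let $\beta(n)$ be the supremum over $k$ of the total variation distance between the joint law of $(X_i)_{i\le k}$ and $(X_i)_{i\ge k+n}$ and the product of their laws. Then $\alpha(n)\le\beta(n)$; see Bradley [2].

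Throughout, $(u(n))_{n\ge1}$ is a nondecreasing sequence of positive numbers, and

$$K_n=1+\sum_{j=1}^n\frac1{u(j)} .$$

We shall refer to the following conditions.

(H1) (a) $\beta(n)\le e^{-u(n)}$ for all $n\ge1$. (b) $\alpha(n)\le e^{-u(n)}$ for all $n\ge1$.

(H2) $u(n)\ge\kappa n$ for some $\kappa>0$ and all $n$.

(H3) $u(n)/n$ is nondecreasing.

(H4) $\sum_n 1/u(n)=\infty$.

Conditions (H2) and (H3) hold in the following cases.

i) $u(n)=\kappa n$. Here $K_n\asymp\log n$.

ii) $u(n)=n(\log(n+1))^b$ with $0<b<1$. Here $K_n\asymp(\log n)^{1-b}$.

iii) $u(n)=n(\log(n+1))^b$ with $b\ge1$. Here $K_n\asymp\log\log n$ if $b=1$, and $K_n$ is bounded if $b>1$.

**Theorem 1.** *Under (H1b) and (H2) there is $c>0$, depending only on $\kappa$, such that for $n\ge1$ and $0<\varepsilon\le1$,*

$$P(D_n\ge\varepsilon)\le 2\Big(\frac{6p}{\varepsilon}\Big)^p\exp\Big(-\frac{c\,n\varepsilon^2}{1+\varepsilon K_n}\Big).\tag{2.1}$$

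For a sequence of zeros and ones we put $S_n=X_1+\dots+X_n$, so that $D_n=|S_n/n-P(X_1=1)|$.

**Theorem 2.** *Under (H3) and (H4) there are a strictly stationary $\{0,1\}$-valued sequence satisfying (H1a), with $P(X_1=1)\le1/8$, and a constant $C$ such that for all large $n$,*

$$P(D_n\ge3/4)\ \ge\ P(S_n\ge0.9\,n)\ \ge\ \exp(-Cn/K_n).\tag{2.2}$$

**Theorem 3.** *Under (H4) alone there is a strictly stationary $\{0,1\}$-valued sequence satisfying (H1a), with $P(X_1=1)\le1/8$, such that*

$$\limsup_{n\to\infty}\frac1n\log P(S_n\ge0.9\,n)=0,\qquad \liminf_{n\to\infty}\frac1n\log P(S_n\ge n/2)=-\infty .\tag{2.3}$$

**Theorem 4.** *For every $p\ge1$ the following assertions are equivalent.*

*(a) $\sum_n1/u(n)<\infty$.*

*(b) Every identically distributed sequence in $\mathbb R^p$ with (H1b) satisfies $\limsup n^{-1}\log P(D_n\ge\varepsilon)<0$ for all $\varepsilon>0$.*

*(c) For every strictly stationary sequence in $\mathbb R^p$ with (H1b), the measures $\mu_n$ satisfy a large deviation principle with speed $n$ in the weak topology.*

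*The equivalence remains true if (b) and (c) are restricted to strictly stationary sequences which satisfy (H1a) and have a bounded marginal density on $[0,1]^p$.*

**3. Proofs.** The examples are obtained from independent data by imposing linear equations on long blocks. An equation is imposed only when a rare event occurs in its block. Its effect disappears as soon as a much shorter window of the block is deleted, and this keeps the mixing coefficients small. Homogeneous equations make a large deviation more likely, and inhomogeneous ones forbid it. The scale $2^s$ contributes an effect proportional to $2^s/u(2^s)$, and under (H4) these effects add up without limit.

Algebraic constraints have been used before to build mixing sequences with unexpected properties; see the examples cited in [2, §2.6].

We begin with three lemmas. The first combines the Cantor-type blocking of [8] with an averaging argument like that of Janson [7].

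**Lemma 1.** *Let $Y_1,\dots,Y_n$ be centred, with $|Y_i|\le1$, and let (H1b) and (H2) hold for them. There is $c=c(\kappa)>0$ such that for $\varepsilon>0$,*

$$P\Big(\sum_{i=1}^nY_i\ge n\varepsilon\Big)\le\exp\Big(-\frac{c\,n\varepsilon^2}{1+\varepsilon K_n}\Big).$$

Proof. Let $0<\lambda\le c_0/K_n$, where $c_0=c_0(\kappa)$ is small. Put $n_j=2^j\lceil1/\lambda\rceil$, and let $J\ge0$ be the least integer with $n_J\ge n$. For $0\le j<J$, let $k_j$ be the least $k\ge1$ with $u(k)\ge9\cdot2^j+\log(1/\lambda)$.

For such $j$ we have $2^j<\lambda n$. Hence, if $c_0\le\kappa/18$,

$$k_j\le1+\frac2\kappa\log\frac1\lambda+\#\{k\le n:\ u(k)<18\cdot2^j\}.$$

It follows that

$$\sum_{j<J}\frac{k_j}{n_j}\le\lambda\Big(2+\frac4\kappa\log\frac1\lambda+36K_n\Big)\le\frac12 .$$

For each $j<J$, delete from $\mathbb Z$ gaps of $k_j$ consecutive integers, repeated with period $n_j$. The phases are uniform, independent of each other and of $(Y_i)$. Each integer survives with the same probability $\pi\ge1/2$. Let $Y_i'=Y_i/\pi$ if $i$ survives, and $Y_i'=0$ otherwise. By Jensen's inequality it suffices to bound $E\exp(\lambda\sum Y_i')$ for fixed phases.

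We cut $[1,n]$ along the gaps of level $J-1$, then along those of level $J-2$, and so on. A cut of level $j$ divides an interval of length at most $2n_j$ into two parts, with sums $S'$ and $S''$. We use $|\mathrm{Cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty$, and the fact that exponential moments of centred sums are at least 1. This gives

$$Ee^{\lambda(S'+S'')}\le Ee^{\lambda S'}Ee^{\lambda S''}\big(1+4e^{-u(k_j)+8\cdot2^j}\big)\le Ee^{\lambda S'}Ee^{\lambda S''}\big(1+4\lambda e^{-2^j}\big).$$

There are at most $2\lambda n$ cuts of each level. Together they contribute at most $8\lambda^2n$ to the logarithm.

On a final piece $I$, the sum $S$ satisfies $|\lambda S|\le4$ and $\mathrm{Var}\,S\le C(\kappa)|I|$. Since $e^x\le1+x+4x^2$ for $|x|\le4$, we obtain $\log E\exp(\lambda\sum Y_i)\le C'(\kappa)\lambda^2n$. Markov's inequality with $\lambda=\min(\varepsilon/2C',c_0/K_n)$ completes the proof. ∎

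For the next lemma we use the theorem of Holroyd and Liggett [6]: there is a stationary process with values in $\{1,2,3\}$ whose consecutive terms always differ, and whose restrictions to index sets at distance greater than 2 are independent.

**Lemma 2.** *For every $L=2^t$, $t\ge0$, there is a stationary random set $\xi\subset\mathbb Z$, unbounded in both directions, with the following properties. The distance between consecutive points lies in $[L,2L)$. For each $x$, the sets $\xi\cap(-\infty,x]$ and $\xi\cap[x+20L,\infty)$ are independent.*

Proof. For $L=1$ take $\xi=\mathbb Z$. Given $\xi$ for $L$, colour its points in their natural order with an independent copy of the above process. The coloured set is stationary. Its restrictions to half-lines at distance $20L$ are independent, because at least two points separate them.

Keep the points whose colour exceeds those of both neighbours. Consecutive kept points are 2, 3 or 4 steps apart, so their distance lies in $[2L,8L-4]$. Bisect, rounding down, each gap of length at least $4L$. The new distances lie in $[2L,4L)$.

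The new set on a half-line is determined by the coloured set on that half-line enlarged by $10L$. Its range of dependence is therefore at most $40L$. ∎

**Lemma 3.** *Let $N=2^\nu\ge2$, and let $\mathbb F$ be the field with $q=2^{3N}$ elements. Let $\mathcal I$ be a finite set of integers $i\ge3$, called types, and let $j(i)\le\nu$ be integers such that*

$$\rho=\sum_{i\in\mathcal I}2^{\,i-3-j(i)}\le\frac14 .$$

*To each type $i$ and each dyadic interval $B\subset[0,N)$ of length $2^{j(i)}$, one can attach $2^{i-3}$ linear forms $h$ in the variables $v_r\in\mathbb F$, $r\in B$, and constants $b_h\in\mathbb F$, with the following properties. We call $B$ the block of $h$.*

*(i) The $\rho N$ forms are linearly independent.*

*(ii) Let $\Delta\subset[0,N)$ be a dyadic interval of length $2^i$. Prescribe the values of some forms of type at most $i$, and let $V$ be uniform on the solution set. Then the parts of $V$ to the left and to the right of $\Delta$ are independent. Each is uniform on the solutions of those equations whose block lies on its side.*

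*(iii) A vector satisfying $l$ of the equations $h(v)=b_h$ has at least $l$ nonzero coordinates.*

Proof. Choose all coefficients and constants independently and uniformly in $\mathbb F$.

Fix a dyadic $\Delta$ of length $2^i$. Consider the forms whose block is contained in $\Delta$, and the forms of type at most $i$ whose block strictly contains $\Delta$. Each group has at most $|\Delta|/4$ members, and any dyadic $B$ contains the blocks of at most $|B|/4$ forms.

Taking these forms in order of increasing block length, we can therefore assign to each its own coordinate in the intersection of its block with $\Delta$. The corresponding minor is a nonzero polynomial of degree at most $N$ in the coefficients. It vanishes with probability at most $N/q$ (Schwartz [11]). Thus, except with probability $2N^2/q\le1/8$, for every $\Delta$ the restrictions of these forms to $\Delta$ are linearly independent.

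Taking $\Delta=[0,N)$ gives (i). In (ii), the equations whose block meets $\Delta$ have the same number of solutions in $\mathbb F^\Delta$, whatever the other coordinates. Every other equation involves one side only. This gives (ii).

Finally, fix $l$ equations and a set of fewer than $l$ coordinates. A solution supported by this set exists with probability at most $1/q$, because the constants are uniform. There are at most $2^{2N}$ such choices. So (iii) fails with probability at most $2^{-N}\le1/4$. ∎

*The construction.* Until the end of Lemma 6 we assume $u(n)\ge n$. Put

$$x_s=\frac{2^s}{u(2^s)}\le1,\qquad \mathcal S(t)=\{s:\ t+8\le s\le t+t/400,\ x_s\ge s^{-2}\},\qquad\sigma(t)=\sum_{s\in\mathcal S(t)}x_s .$$

We use integers $t_1<t_2<\cdots$ with $t_{e+1}\ge1.01\,t_e$, and set

$$L_e=2^{t_e},\qquad N_e=2^{\lfloor t_e/200\rfloor},\qquad R_e=4L_eN_e,\qquad\eta_e=L_e^{-1/300},$$

with $L_0=1$ and $R_0=0$. We take $t_1$ large. Every comparison below between powers of $t_e$ and of $L_e$ holds once $t_1$ exceeds an absolute constant. In particular,

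$$\sum_e\eta_e\le\frac1{100},\qquad 4R_{e-1}\le\eta_eL_e,\qquad4R_e\le\eta_eL_e^{1.01}.\tag{3.1}$$

Let $\Omega=\{0,1\}^{\mathbb N}$, and let $Z=(Z_x)_{x\in\mathbb Z}$ be independent and uniform in $\Omega$. Thus each site carries infinitely many fair bits. Let $\xi_e$ be the set of Lemma 2 for $L_e$. The sets $\xi_e$, called *markers*, are independent of each other and of $Z$. We write $P_\xi$ for the probability when the markers are frozen at arbitrary sets with the prescribed spacings.

We now define a map $\Phi_e:\Omega^{\mathbb Z}\to\Omega^{\mathbb Z}$, dropping the index $e$. It depends on a number $\gamma\in[t^{-2},1]$, an integer $m\ge1$, a number $d=d_e\ge d_{e-1}$ of bits, and sets called targets. It reads and changes only the first $d$ bits of each site.

*Forms.* To $s\in\mathcal S(t)$ associate the type $i=s-t-5$. Let $j(i)$ be the least integer with

$$\gamma L\,2^{j(i)}\ge2u(2^s).$$

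Then $2^{j(i)}<4\cdot2^{t/400}s^2t^2\le N$, and $2^{i-3-j(i)}$ lies between $2^{-10}\gamma x_s$ and $2^{-9}\gamma x_s$. We can therefore retain a set $\mathcal I$ of these types for which

$$\min\big(2^{-10}\gamma\,\sigma(t),\ 1/8\big)\le\rho\le1/4 .\tag{3.2}$$

We take the forms given by Lemma 3, and put $G=\mathbb F^{Nm}$.

*Cells and targets.* A *cell* is an interval $I=[x,x')$ between consecutive points of $\xi_e$. Let $\Omega_I$ be the set of values of the first $d$ bits on $I$, with its uniform probability. We take $d$ so large that $|\Omega_I|\ge|G|$. In each cell we are given a *target* $T_I\subset\Omega_I$ with

$$P(T_I)\le e^{-4\gamma L}/|G| .\tag{3.3}$$

Up to translation, $T_I$ may depend only on $|I|$ and on the earlier markers $\xi_1,\dots,\xi_{e-1}$ inside $I$.

Choose, with the same dependence, a bijection $\Omega_I\to G\times\mathcal W_I$, written $(v,w)$, which maps $T_I$ onto a set $\{0\}\times\mathcal W_I'$. The cell is called *special* if $w\in\mathcal W_I'$. For uniform bits, $v$ and $w$ are independent and uniform, and the cell is special with probability $|G|P(T_I)\le e^{-4\gamma L}$.

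*Words.* Number the cells consecutively by $y\in\mathbb Z$. Write the vector $v$ of cell $y$ as $(v_y(r,l))$, with $0\le r<N$ and $1\le l\le m$. A *word* is a vector

$$\big(v_{y+r}(r,l)\big)_{0\le r<N}\in\mathbb F^N .$$

It occupies $N$ consecutive cells, and each coordinate belongs to exactly one word.

In this word, a form with block $B$ is *active* if at least half of the cells $y+r$, $r\in B$, are special. For uniform bits, a form of type $i=s-t-5$ is active with probability at most

$$2^{|B|}e^{-2\gamma L|B|}\le e^{-\gamma L|B|}\le e^{-2u(2^s)} .\tag{3.4}$$

*The map.* $\Phi_e$ leaves every $w$ unchanged. It projects each word onto the solution set of the equations attached to its active forms. These equations are $h(v)=0$ if $\Phi_e$ is of the *first kind*, and $h(v)=b_h$ if it is of the *second kind*. For each set of forms we fix one affine projection, which is the identity for the empty set. It carries the uniform law to the uniform law on the solution set.

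Finally, put $U^0=Z$ and

$$U^E=\Phi_1\circ\dots\circ\Phi_E(Z).$$

The map constructed last acts first. The variable $U^E_x$ is a translation invariant function of $Z,\xi_1,\dots,\xi_E$ on $[x-R_E,x+R_E]$. Hence $U^E$ is strictly stationary under $P$.

**Lemma 4.** *For every choice of the maps $\Phi_e$ the following hold.*

*(i) If $E>e\ge0$ and $I$ is an interval with $|I|\le L_{e+1}$, then*

$$P_\xi(U^E\ne U^e\text{ somewhere on }I)\le e^{-256L_{e+1}} .$$

*(ii) $U^E$ satisfies (H1a), under every $P_\xi$ and under $P$.*

Proof. (i) Put $M_g=2^8L_g$. For $e<g\le E$, modify $\Phi_g$ by declaring inactive all forms in the words that meet $[-M_g,M_g]$. Let $Z^g$ be the image of $Z$ under the modified $\Phi_g\circ\dots\circ\Phi_E$, and let $Z^{E+1}=Z$.

The words which remain unmodified lie entirely on one side of $[-M_g,M_g]$. Descending induction on $g$ therefore gives the following.

$(*)$ We have $Z^g=Z$ on $[-M_g,M_g]$. On $(-\infty,-M_g)$, the sequence $Z^g$ is a function of $Z$ on this half-line and of the sets $\xi_{g'}\cap(-\infty,-M_{\max(g,g')}]$, $g'\le E$. The symmetric statement holds on the right.

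The modified words of $\Phi_g$ lie in $[-M_{g+1},M_{g+1}]$, where the input equals $Z$. Activity depends only on the initial cell of the word and on the form, and at most $L_g$ such pairs are concerned. By (3.4), the modification of $\Phi_g$ has an effect with $P_\xi$-probability at most

$$L_g\,e^{-2u(2^8L_g)} .\tag{3.5}$$

The sum of these bounds over $g>e$ is at most $e^{-256L_{e+1}}$. Since $R_e\le L_{e+1}$, assertion (i) follows from $(*)$ after a translation.

(ii) Fix $k\ge1$. By translation it suffices to consider the past $(U^E_x)_{x\le0}$ and the future $(U^E_x)_{x\ge k}$. Let $e$ be the largest index in $\{1,\dots,E\}$ with $2^7L_e\le k$, or $e=0$ if there is none. Modify the maps $\Phi_g$, $g>e$, as in (i). If $e=0$, the modified past and future are independent by $(*)$ and Lemma 2.

Suppose $e\ge1$. Write $L=L_e$, and define $i\ge2$ by $2^{i+5}L\le k<2^{i+6}L$. Let $C^-$ consist of the first $2^{i+1}$ cells of $\xi_e$ contained in $[k/8,\infty)$. Let $C^+$ consist of the last $2^{i+1}$ cells contained in $(-\infty,7k/8]$. Then $C^-$ lies in $[k/8,3k/8]$ and $C^+$ lies in $[5k/8,7k/8]$.

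Call a word of $\Phi_e$ *spanning* if it occupies all of $C^-$ or all of $C^+$. Modify $\Phi_e$ by declaring inactive, in the spanning words, all forms of type greater than $i$. We claim that the modified past and future are independent.

By $(*)$, the input $Z^{e+1}$ equals $Z$ on all cells of spanning words. Let $\mathcal G$ be generated by the markers and by all of $Z$ except the $v$-coordinates which form the spanning words. Given $\mathcal G$, these words are independent and uniform before the projection. After it, they are independent and uniform on their solution sets.

Since $R_{e-1}<k/8$, the past depends on the output of $\Phi_e$ only through cells to the left of $C^-$. Consider a word with a cell to the left of $C^-$. There are two possibilities.

*First case:* it does not occupy all of $C^-$. Then it ends before $3k/8$, and its output is $\mathcal G$-measurable.

*Second case:* it occupies all of $C^-$. Then one of its dyadic intervals $\Delta$ of length $2^i$ lies in $C^-$. By Lemma 3(ii), its part to the left of $\Delta$ is conditionally independent of its part to the right. The conditional law of the left part is determined by which cells to the left of $\Delta$ are special.

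The same argument applies to the future and $C^+$. Hence the past and the future are conditionally independent given $\mathcal G$. Moreover, by $(*)$, the conditional law of the past is a function of

$$Z,\xi_1,\dots,\xi_e\ \text{ on }(-\infty,3k/8],\qquad\xi_g\ \text{ on }(-\infty,-M_g]\quad(g>e).$$

The conditional law of the future is a function of the corresponding data on $[5k/8,\infty)$ and on $[M_g,\infty)$. These two collections are independent under $P_\xi$. They are also independent under $P$, by Lemma 2, since $k/4\ge32L_e$. This proves the claim.

Every form that we have declared inactive, in any $\Phi_g$, has $2^s>k$ and $2^s\ge2^8L_g$. By (3.4), it would have been active with probability at most $e^{-u(k)-256L_g}$. Counting as for (3.5), the modified and the original sequences differ with probability at most

$$e^{-u(k)}\sum_{g\ge1}L_ge^{-256L_g}\le\tfrac13e^{-u(k)} .$$

The distance from the joint law of past and future to the product of their laws is at most three times this probability. ∎

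If infinitely many maps are constructed, Lemma 4(i) and the Borel–Cantelli lemma show that $U^E_x$ is almost surely constant for large $E$. Call the limit $U_x$. The convergence holds in total variation on finite windows. Therefore $U$ is strictly stationary and satisfies (H1a), and Lemma 4(i) holds with $U$ in place of $U^E$.

Now let $f:\Omega\to\{0,1\}$ depend on finitely many bits, with $P(f(Z_0)=1)\le1/16$. We call $X_x=f(U^E_x)$ the *stage* $(E,f)$. By Lemma 4(i) with $e=0$, we have $P_\xi(X_x=1)\le1/8$.

A site $x$ is *interior* to $I$, for this stage, if $[x-R_E,x+R_E]\subset I$. We consider two properties. Each is required for all markers and all intervals $I$ with $|I|\ge L_E^{1.01}$.

$B(c,\delta)$: with $P_\xi$-probability at least $e^{-c|I|}$, at least $(1-\delta)|I|$ interior sites have $X_x=1$.

$A(M)$: $\sum_{x\in I}X_x\le M|I|$ for every value of $Z$.

In the next two lemmas, $d$ is taken large enough to include all bits read by $f$. The symbols $t,L,N,\eta,\rho$ refer to $\Phi_E$.

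**Lemma 5.** *Let the stage $(E-1,f)$ have $B(c,\delta)$, with $c\ge1/t$ and $\delta\le1$. Then $\Phi_E$ can be chosen, with $\gamma=\min(c,1)/8$, so that the stage $(E,f)$ has*

$$B\big(c(1-\rho/8+\eta),\ \delta+\eta\big).$$

*Moreover, at this stage,*

$$P_\xi\big(S_n\ge(1-5\delta)n\big)\ge e^{-5cn}\qquad\text{for all }n\ge L.\tag{3.6}$$

Proof. Take $\Phi_E$ of the first kind. Let $m$ be the largest integer with $2|G|\le e^{cL/2}$. Since $|G|=2^{3N^2m}$ and $c\ge1/t$, we have $\log|G|\ge cL/4$.

For a cell $I$, the event in $B(c,\delta)$ is a subset of $\Omega_I$ which depends only on the earlier markers in $I$. If $d$ is large, it contains a set $T_I$ with

$$e^{-c|I|}\le P(T_I)\le2e^{-c|I|}.$$

We take this set as the target. Condition (3.3) holds because $4\gamma\le c/2$.

Consider $n'$ consecutive cells of total length $\Lambda$. They are all special with probability at least $|G|^{n'}e^{-c\Lambda}$. Condition on all the $w$, and suppose that these cells are special.

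Each output word is uniform on a linear subspace. So any $a$ of its coordinates vanish with probability at least $q^{-a}$. In a word lying inside our cells, all forms are active. By Lemma 3(i), such a word vanishes with probability $q^{-N+\rho N}$. There are $m(n'-N+1)_+$ such words. Hence the outputs of all $n'$ cells fall in their targets with probability at least

$$e^{-c\Lambda}\,|G|^{\rho\,(n'-N+1)_+}.\tag{3.7}$$

On this event, the stage $(E,f)$ has at most $\delta\Lambda$ zeros in these cells.

Apply this to the cells meeting an interval $I$, so that $\Lambda\le|I|+4L$ and $n'\ge|I|/2L$. For $I=[1,n]$ we obtain (3.6). For $|I|\ge L^{1.01}$, the logarithm of (3.7) is at least

$$-c(|I|+4L)+\frac{\rho cL}4\Big(\frac{|I|}{2L}-N\Big)\ge-c|I|\Big(1-\frac\rho8+\eta\Big).$$

By (3.1), the number of sites of $I$ which carry a zero or are not interior is at most $\delta(|I|+4L)+2R_E\le(\delta+\eta)|I|$. ∎

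**Lemma 6.** *There is an absolute constant $c_1\in(0,1]$ with the following property. Let the stage $(E-1,f)$ have $A(M)$, with $M\ge1/4$. Then $\Phi_E$ can be chosen, with $\gamma=c_1/K_{2L}$, so that the stage $(E,f)$ has*

$$A\big(M-\tfrac\rho4(M-\tfrac14)+\eta\big).$$

Proof. Take $\Phi_E$ of the second kind, with $m=1$. Let $T_I$ be the event that, at the stage $(E-1,f)$, at least $|I|/4$ interior sites of $I$ have $X_x=1$.

By Lemma 4(ii), we may apply Lemma 1 under $P_\xi$, with $\kappa=1$ and $\varepsilon=1/8$. For a suitable $c_1$ it gives $P(T_I)\le e^{-8\gamma L}$. Since $K_{2L}\le t$, we have $\gamma\ge t^{-2}$ and $|G|\le e^{4\gamma L}$. So (3.3) holds.

Consider $N$ consecutive cells and the word which occupies them. Let $a$ be the number of these cells whose output is outside the target. At most $a$ of the cells are not special, and the output word has at most $a$ nonzero coordinates.

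More than half of the cells in the block of an inactive form are not special. So at most $2a\,2^{-j(i)}$ blocks of type $i$ are inactive, and at most $2\rho a$ forms are inactive. Lemma 3(iii) gives $a\ge\rho N-2\rho a$, whence $a\ge\rho N/2$.

At the stage $(E,f)$, every cell $I$ contains at most $M|I|$ ones, since $A(M)$ holds for every input. A cell whose output is outside the target contains at most $|I|/4+2R_{E-1}$ ones. If $\Lambda\in[LN,2LN]$ is the total length of the $N$ cells, they therefore contain at most

$$M\Lambda-\big(M-\tfrac14\big)\frac{\rho NL}2+2R_{E-1}N\le\Lambda\Big(M-\frac\rho4\big(M-\tfrac14\big)+\frac\eta2\Big)$$

ones. An interval $I$ with $|I|\ge L^{1.01}$ is a disjoint union of such groups of cells and of at most $R_E\le\eta|I|/2$ further sites. ∎

Proof of theorem 1. Let $m=\lceil2p/\varepsilon\rceil$. In each coordinate take $\emptyset$, $\mathbb R$, and the open and closed left half-lines ending at the marginal quantiles of orders $1/m,\dots,(m-1)/m$. There are at most $6p/\varepsilon$ of these sets.

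Every orthant $(-\infty,x]$ lies between two products of such sets whose probabilities differ by at most $\varepsilon/2$. Thus $D_n\ge\varepsilon$ implies a deviation of at least $\varepsilon/2$ on one of at most $(6p/\varepsilon)^p$ products. Lemma 1, applied with both signs, gives (2.1). ∎

Proof of theorem 2. Multiplying $u$ by a constant at least 1, we may assume $u(n)\ge n$. By (H3), the sequence $(x_s)$ is nonincreasing. By (H4) and Cauchy's condensation test, $\sum x_s=\infty$.

Take $t_{e+1}=\lceil1.01\,t_e\rceil$, and put $Q_e=\sum_{s=0}^{t_{e+2}}x_s$. Choose $t_1$ so large that $Q_0\ge5$. The monotonicity of $(x_s)$ gives

$$Q_e\le\tfrac{65}{64}Q_{e-1},\qquad Q_e\le2t_{e+1},\qquad Q_e-Q_{e-1}\le5\big(\sigma(t_e)+1/t_e\big).\tag{3.8}$$

For the last inequality, note that the difference has at most $t_e/90$ terms. Each is at most every $x_s$ with $t_e+8\le s\le t_e+t_e/400$, and there are at least $t_e/450$ such indices. Those outside $\mathcal S(t_e)$ contribute at most $1/t_e$.

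Let $f$ be the indicator that the first five bits equal 1. The stage $(0,f)$ has $B(c^{(0)},0)$, with $c^{(0)}=5\log2$. Apply Lemma 5 repeatedly. The stage $(e,f)$ then has $B(c^{(e)},\delta_e)$, with $\delta_e\le1/100$ and

$$c^{(e)}=\max\big\{c^{(e-1)}(1-\rho_e/8+\eta_e),\ 1/t_{e+1}\big\}.$$

By (3.1), $c^{(e)}\le4$, so that $\gamma_e\ge c^{(e-1)}/32$. For $y_e=1/c^{(e)}$, inequality (3.2) yields

$$y_e\ge(1-2\eta_e)\min\Big\{y_{e-1}+2^{-18}\sigma(t_e),\ \tfrac{65}{64}y_{e-1},\ t_{e+1}\Big\}.$$

Suppose $y_{e-1}\ge bQ_{e-1}$ with $0<b\le2^{-21}$. Then (3.8) gives $y_e\ge b(1-2\eta_e)(1-1/t_e)Q_e$. The product of these factors over all $e$ is positive. Hence $c^{(e)}\le C_1/Q_e$ for all $e$ and some constant $C_1$.

Put $X_x=f(U_x)$. This sequence is strictly stationary and satisfies (H1a), and $P(X_1=1)\le1/8$. Let $L_E\le n\le L_{E+1}$. Then $K_n\le1+Q_{E-1}\le2Q_{E-1}$. By (3.6) and Lemma 4(i),

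$$P(S_n\ge0.9\,n)\ge e^{-5c^{(E-1)}n}-e^{-256L_{E+1}}\ge\tfrac12\,e^{-10C_1n/K_n}.$$

Since $n/K_n\to\infty$, this proves (2.2). ∎

Proof of theorem 3. Replace $u(n)$ by $\max(u(n),n)$. Condensation shows that (H4) is preserved, and that $\sum x_s=\infty$.

We first choose the scales. Let $\tau_l=\lceil(1+1/800)^l\rceil$, and

$$A_l=5+\sum_{1\le s\le\tau_l+7}x_s1_{[x_s\ge s^{-2}]} .$$

Then $A_l\to\infty$ and $K_{2^{\tau_l+1}}\le A_l$. For large $l$ we also have $\sigma(\tau_l)\ge A_{l+1}-A_l$. The product $\prod A_{l+1}/A_l$ diverges, and therefore

$$\sum_l\min\big\{\sigma(\tau_l)/K_{2^{\tau_l+1}},\ 1\big\}=\infty .\tag{3.9}$$

This series still diverges along some residue class of $l$ modulo 10. For large $l$ we have $\tau_{l+10}\ge1.01\,\tau_l$. We draw the $t_e$ from the $\tau_l$ in this class. Within each of the two phases below we use consecutive terms. Before a phase we may skip finitely many terms.

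We proceed by rounds $r=1,2,\dots$

*Opening of round $r$.* Let $E$ be the number of maps constructed so far. Choose a packet of $g_r$ bit positions, beyond $d_E$ and beyond all earlier packets, where $5\le g_1<g_2<\cdots$. Let $f_r$ be the indicator that at least one of the first $r$ packets consists of ones only. Then $P(f_r(Z_0)=1)\le1/16$.

The maps $\Phi_1,\dots,\Phi_E$ do not touch the new packet. So the stage $(E,f_r)$ has $B(g_r\log2,\eta_E)$, with the convention $\eta_0=0$.

*First phase.* Using only scales $t\ge r$, apply Lemma 5 as long as $c>1/r$. During this phase $\gamma\ge1/(8r)$. If the phase never ended, (3.2) and (3.9) would give $\sum\rho_e=\infty$, and $c$ would tend to 0. So it ends at a stage $(E',f_r)$ which has $B(1/r,1/100)$. Put $n_r=\lceil L_{E'}^{1.01}\rceil$.

*Second phase.* The stage $(E',f_r)$ trivially has $A(1)$. Apply Lemma 6 repeatedly. Each step multiplies $M-1/4$ by $1-\rho_e/4$ and adds $\eta_e$. By (3.2) and (3.9) the sum of the $\rho_e$ diverges, while $\sum\eta_e\le1/100$. After finitely many steps we reach a stage $(E'',f_r)$ which has $A(M)$ with $M<1/2$.

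Put $m_r=\lceil L_{E''}^{1.01}\rceil$. For the next round we require

$$L_{E''+1}\ge m_r^2,\qquad m_r\,2^{1-g_{r+1}}\le\tfrac12e^{-m_r^2}.$$

Now let $f=\sup_rf_r$ and $X_x=f(U_x)$. This sequence is strictly stationary and satisfies (H1a), and $P(X_1=1)\le1/8$. Since $f\ge f_r$ and $n_r\le L_{E'+1}$, Lemma 4(i) gives

$$P(S_{n_r}\ge0.9\,n_r)\ge e^{-n_r/r}-e^{-256L_{E'+1}}\ge\tfrac12e^{-n_r/r}.$$

On the other hand, $S_{m_r}\ge m_r/2$ is possible in two ways only. Either $U$ differs from $U^{E''}$ on $[1,m_r]$, or a packet of index greater than $r$ consists of ones at some site of $U^{E''}$ in that interval. Those packets are the same in $U^{E''}$ as in $Z$. Therefore

$$P(S_{m_r}\ge m_r/2)\le e^{-256m_r^2}+m_r2^{1-g_{r+1}}\le e^{-m_r^2}.$$

Letting $r\to\infty$, we obtain (2.3). ∎

Proof of theorem 4. Assume (a). Then $K_n$ is bounded. Since $n/u(n)\le K_n$, condition (H2) holds, and (b) follows from Theorem 1.

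For (c) we use Theorem 1 of Bryc and Dembo [3], which states the following. Consider a stationary sequence in a Polish space. Suppose that for every $C>0$ there is a nondecreasing sequence of positive integers $\ell(n)$ with $\sum\ell(n)/(n(n+1))<\infty$ such that

$$P(A)P(B)-e^{\ell(n)}P(A\cap B)\le e^{-Cn},\qquad P(A\cap B)-e^{\ell(n)}P(A)P(B)\le e^{-Cn}$$

whenever $A\in\mathcal M_0^k$ and $B\in\mathcal M_{k+\ell(n)}^\infty$. Then $\mu_n$ satisfies the large deviation principle in the $\tau$-topology, and hence in the weak topology.

Take $\ell(n)=\min\{k\ge1:u(k)\ge Cn\}$. Both inequalities follow from (H1b), and

$$\sum_n\frac{\ell(n)}{n(n+1)}\le1+\sum_k\ \sum_{n>u(k)/C}\frac1{n(n+1)}\le1+C\sum_k\frac1{u(k)}<\infty .$$

Conversely, suppose that (a) fails, and let $(X_n)$ be given by Theorem 3. Let $V_n=(V_n^1,\dots,V_n^p)$ be independent and uniform on $[0,1]^p$, and independent of $(X_n)$. Put

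$$X_n'=\Big(\frac{2X_n+V_n^1}3,\ V_n^2,\dots,V_n^p\Big).$$

This sequence is strictly stationary, satisfies (H1a), and has a density bounded by 3 on $[0,1]^p$. On the event $S_n\ge0.9\,n$, its empirical distribution function deviates by at least $3/4$ at the point $(1/2,1,\dots,1)$. By (2.3), assertion (b) fails.

Finally, consider the sets of probability measures

$$\mathcal C=\{\nu:\ \nu(x_1\ge2/3)\ge0.9\}\ \subset\ \mathcal O=\{\nu:\ \nu(x_1>1/3)>1/2\}.$$

The first is weakly closed and the second is weakly open. The empirical measure of $X_1',\dots,X_n'$ lies in $\mathcal C$ if and only if $S_n\ge0.9\,n$. It lies in $\mathcal O$ if and only if $S_n>n/2$.

Suppose that a large deviation principle held with rate function $I$. The upper bound and the first relation in (2.3) would give $\inf_{\mathcal C}I=0$. The lower bound for $\mathcal O$ would then give $n^{-1}\log P(S_n>n/2)\to0$, contradicting the second relation in (2.3). Thus (c) fails as well. ∎
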